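# Distributed optimization of system-level CVaR: the communication price of diversification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is exposed to the tail of its total loss, and the average of the local conditional values-at-risk (CVaR) can be a poor substitute for that risk. This paper determines how much communication is needed to minimize the CVaR of the average loss itself, using noisy evaluations of local convex losses. Suppose that $m$ agents have independent uncertainties and communicate over a graph with edge connectivity $\lambda$. We prove that $\widetilde\Theta(1+\lambda^{-1}(m\varepsilon)^{-2/5})$ bits per link are necessary and sufficient for accuracy $\varepsilon$, on every graph. The risk level $\alpha$ enters only through logarithms, the dimension enters polynomially, and each agent makes $\widetilde{\mathcal O}(1+1/(\alpha m\varepsilon^2))$ queries. The main tool estimates any monotone function of an independent sum as accurately as $K^3$ joint samples would, while sending about $K$ numbers per link. Its error remains relative for rare events. For dependent uncertainties, $\Omega(1/(\alpha\varepsilon^2))$ bits must cross every balanced cut.

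## 1. Introduction

Distributed methods for expected losses rely on the fact that the mean of a sum is the sum of the means. Tail risk has no such property. Wang, Huang, Xu and Johansson [1] keep a separable structure by minimizing
$$\mathcal C(x)=\frac1m\sum_{i=1}^m \mathrm{CVaR}_\alpha[J^i(x,\xi^i)].$$
Their zeroth-order method reaches a neighborhood of the minimum of $\mathcal C$. In their appendix, they observe that $\mathcal C$ overestimates the CVaR of the aggregate loss. They interpret the difference, the *diversification price*, as what a system pays for being able to compute in a distributed way.

This price can be large. Let $x\in[0,1]$ and $J^i=x\xi^i+\frac34(1-x)$, with independent fair bits $\xi^i$ and fixed $\alpha\le1/2$. The minimizer of $\mathcal C$ is $x=0$, where the average loss equals $3/4$. At $x=1$, the CVaR of the average loss tends to $1/2$ as $m$ grows. We therefore study the system-level problem
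$$\min_{x\in\mathcal X}\ \mathcal R(x):=\mathrm{CVaR}_\alpha\Big[\frac1m\sum_{i=1}^mJ^i(x,\xi^i)\Big],\tag{1}$$
and ask what it costs a network to solve it.

Zeroth-order CVaR minimization by one agent was studied in [3]. Lan and Zhang [4] obtain optimal round complexities when the risk measure acts on the vector of the $m$ local costs. Almen and Dentcheva [5] study distributed optimization of systemic risk measures that aggregate individual risks. Problem (1) instead depends on the law of a sum whose terms are observed at different places.

The closest work is by Gopalan, Meka, Raghavendra, Singhal and Wigderson [6]. They consider two parties who hold the laws of independent bounded variables $X$ and $Y$. Estimating $\mathbb P(X\ge Y)$ and $\mathbb E|X-Y|$ to additive error $\varepsilon$ then takes $\widetilde\Theta(\varepsilon^{-2/3})$ and $\widetilde\Theta(\varepsilon^{-2/5})$ bits, respectively. The exponent $2/5$ for two agents and constant $\alpha$ is thus due to them, as is the two-party debiasing identity that we use recursively. Two obstacles remain for (1). An additive guarantee must be applied at accuracy $\alpha\varepsilon$, which costs a power of $1/\alpha$. Also, a network compresses a distribution at every merge, so the errors can accumulate over its $m$ agents.

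The contributions are the following.

1. We estimate monotone functions of a sum of $m$ independent variables with relative error $K^{-3/2}$, using about $K$ bits per link. The number of agents and the rarity of the event enter only through logarithms (Theorem 1 and Corollary 1).
2. For independent losses, we determine the communication complexity of (1) on every graph, up to logarithmic and dimension factors. The algorithm has no error floor, and its query complexity has linear speedup in $m$ (Theorem 2).
3. For dependent losses, we prove a lower bound under which forwarding every sample is optimal on paths, rings and bounded-degree trees (Theorem 3).

The algorithm also draws on stratified resampling [7], mergeable summaries [8], tensorization of hypercontractive inequalities [9], and the Fourier sparsity of independent sums used for learning in [11].

Section 2 fixes the model. Section 3 describes the algorithm, and Section 4 proves its optimality. Section 5 treats a centralized benchmark and dependent losses. Section 6 concludes, and Section 7 contains the auxiliary proofs.

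**Notation.** For a measure $\mu$, write $\mu f=\int f\,d\mu$ and $\|f\|_{r,\mu}=(\mu|f|^r)^{1/r}$. Convolution is denoted by $*$. The set of nonnegative nondecreasing functions on $\mathbb R$ is $\mathcal M$. The letters $c,C$ denote positive absolute constants. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide factors polynomial in $d$ and $\log(m/(\alpha\varepsilon))$. We write $\mathrm{polylog}$ for a polynomial in the logarithms of its arguments.

## 2. Preliminaries

Let $m\ge2$ and $\alpha\in(0,1/2]$. Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. The $j$th query of agent $i$, at a point $x$ of its choice, returns $J^i(x,\xi^i_j)$. The scenarios $(\xi_j^1,\dots,\xi_j^m)$, $j\ge1$, are independent copies of $(\xi^1,\dots,\xi^m)$.

**Assumption 1.** Each $J^i(\cdot,\xi^i)$ is continuous and convex on $\mathcal X$, with values in $[0,1]$.

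**Assumption 2.** The variables $\xi^1,\dots,\xi^m$ are independent.

### 2.1 CVaR

For a bounded variable $S\ge0$ with $p(\tau)=\mathbb P(S>\tau)$, we use the formula of [2] and its standard equivalent:
$$\mathrm{CVaR}_\alpha[S]=\min_\tau\Big\{F(\tau):=\tau+\frac{\mathbb E(S-\tau)_+}{\alpha}\Big\}=\int_0^\infty\min\{p(t)/\alpha,1\}\,dt.\tag{2}$$
Under Assumption 1, $\mathcal R$ is continuous and convex, with values in $[0,1]$.

### 2.2 Graph

The agents form a known connected undirected graph. Its edge connectivity $\lambda$ is the least number of links whose removal disconnects it. A protocol follows a fixed schedule of queries and one-bit transmissions. Query points and message contents may be adaptive and randomized. Shared randomness is allowed, and local computation is free.

The *link load* is the largest total number of bits carried by a link. A protocol is *$\varepsilon$-accurate* if, on every admissible instance, all agents output $\varepsilon$-minimizers of $\mathcal R$ with probability at least $2/3$. Let $B_{\rm ind}(\varepsilon)$ be the least link load of such a protocol under Assumptions 1 and 2. Define $B_{\rm dep}(\varepsilon)$ in the same way under Assumption 1 alone.

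Our protocols run on a logical binary tree. Order the agents and take the whole list as the root. Split every interval with at least two agents into left and right halves. The depth is $H=\lceil\log_2m\rceil$, and each node is hosted by its first agent.

**Lemma 1.** The agents can be ordered so that any protocol sending at most $B$ bits over each tree edge can be executed with link load $(1+B/\lambda)\,\mathrm{polylog}(m)$.

*Proof.* See Appendix. ∎

## 3. Distributed system-risk algorithm

The outer loop is a cutting-plane method that tolerates inexact values. It is a variant of the method of Nemirovski and Yudin [12, Ch. 9].

**Lemma 2.** Let $f$ be continuous and convex on $\mathcal X$, with $\max f-\min f\le D$, and let $0<\varepsilon\le D$. A deterministic method finds an $\varepsilon$-minimizer from $\mathcal O(d^5\log^2(2dD/\varepsilon))$ values of $f$, each with an arbitrary error of size at most $c\varepsilon d^{-9/2}$.

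*Proof.* See Appendix. ∎

It remains to evaluate $\mathcal R(x)$. Each agent queries its loss $s$ times at $x$ and rounds the values to $\{0,1/\Gamma,\dots,1\}$. Let $\mu_i$ be their empirical law. For a tree node $v$, let $\mu_v$ be the convolution of the laws of its agents. Let $S$ have the law $\mu$ of the root. We need $\mathrm{CVaR}_\alpha[S]$.

**Sketches.** Fix an integer $k\ge2$. Divide each interval $[2^{-j-1},2^{-j})$, $j\ge1$, into $k$ equal strata, and reflect these strata about $1/2$. For a law $\nu$ with quantile function $\nu^{-1}$, define its random rounding
$$Q_k\nu=\sum_I|I|\,\delta_{\nu^{-1}(U_I)},$$
where the $U_I$ are independent and uniform on the strata $I$.

A *$k$-sketch* of leaf $i$ is $Q_k\mu_i$. A $k$-sketch of an internal node is obtained by convolving independent $k$-sketches of its children and applying $Q_k$ with fresh randomness. Its expectation is $\mu_v$. In the implementation, the strata within $2^{-n}$ of $0$ or $1$ are not transmitted, and their mass is placed at zero.

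**Monotone functions.** Let $h\in\mathcal M$. Fix an integer $K$, a number $u\in(0,1/2]$, and $k=\lceil\sqrt{H/u}\rceil$. Independently for all non-root nodes, generate the following random laws:

- for a left child $a$, the average $\nu_a$ of $K$ independent $k$-sketches of $a$;
- for a right child $b$, a single $kK$-sketch $\nu_b$ of $b$.

Each law is sent to the parent and then down the sibling's subtree. Set $f_{\rm root}=h$. For a node $v$ with children $a,b$, set
$$f_a(y)=\int f_v(y+z)\,d\nu_b(z),\qquad f_b(z)=\int f_v(y+z)\,d\nu_a(y).$$
Every node can compute its own term in the estimator
$$\widehat{\mathbb E}h=\sum_{\text{leaves }i}\mu_if_i-\sum_{\text{internal }v}(\nu_a*\nu_b)f_v.\tag{3}$$
The terms are added up along the tree.

**Splitting the hinge.** Let $Z$ be standard normal and $w=K^{-1}\sqrt{2\ln(K^3/\alpha)}$. Define
$$g(y)=\mathbb E\big[(y+Z/K)\mathbf 1\{y+Z/K>w\}\big],$$
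$$r_1(y)=\mathbb E\min\{y+Z/K,w\},\qquad r_2(y)=w\,\mathbb P(y+Z/K>w),$$
and $h_j(y)=(r_j(y_+)-r_j(0))/(2w)$. The functions $h_1,h_2$ are nondecreasing and vanish for $y\le0$. They take values in $[0,1]$, since $r_j\le w$ and $r_j(0)\ge-w$. The identity $y-g(y)=r_1(y)-r_2(y)$ gives
$$y_+=g(y)+2w\big(h_1(y)-h_2(y)\big)-g(\min\{y,0\}).\tag{4}$$
Here $0\le g(\min\{y,0\})\le g(0)\le\alpha K^{-3}$.

Thus the hinge is a smooth function plus two small monotone corrections that are supported in the tail. The smooth part depends only on the density $q$ of $S+Z/K$. Lemma 4 below computes an approximation $\hat q$ of this density.

> **Algorithm 1: Zeroth-order minimization of system-level CVaR**
>
> All agents run the method of Lemma 2 on $\mathcal R$. A request for $\mathcal R(x)$ is answered as follows.
>
> 1. Each agent samples its loss at $x$ and forms $\mu_i$.
> 2. Use bisection and (3) to find a lattice point $\tau_0$ with $p(\tau_0)\le3\alpha$ and $p(\tau_0-1/\Gamma)>\alpha$.
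> 3. Compute $\hat q$.
> 4. Minimize $F$ on $[\tau_0,m+1]$ by Lemma 2 with $d=1$, using the values
> $$\widehat F(\tau)=\tau+\frac1\alpha\Big[\int_{\tau+w}^\infty(y-\tau)\hat q(y)\,dy+2w\big(\widehat{\mathbb E}h_1(\cdot-\tau)-\widehat{\mathbb E}h_2(\cdot-\tau)\big)\Big].$$
> Record $\widehat F/m$ at the point found.
> 5. Repeat Steps 1–4 logarithmically many times and return the median.

Each use of (3) is tuned and repeated as in Corollary 1 below. The root rounds and broadcasts every answer. All searches are deterministic given these answers, so query points need not be transmitted.

## 4. Complexity analysis

Section 4.1 proves an inequality for one sketch. Section 4.2 uses it to bound the variance of (3). Section 4.3 treats CVaR evaluation, and Section 4.4 proves the matching bounds for (1). Until Lemma 5, the laws $\mu_i$ are fixed.

### 4.1 Sketch inequality

The error of a sketch is controlled by the depth of the tree, although the number of roundings is of order $m$.

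**Lemma 3.** Let $\nu$ be an untruncated $k$-sketch of a non-root node $v$, and suppose $\gamma:=H/k^2\le1/2$. Then
$$\mathbb E(\nu f)^2\le\|f\|^2_{1/(1-\gamma),\mu_v}\qquad\text{for all }f\in\mathcal M.$$

*Proof.* Say that a random law $\nu$ with mean $\pi$ has *exponent $r$* if $\mathbb E(\nu f)^2\le\|f\|_{r,\pi}^2$ for all $f\in\mathcal M$. Put $r_0=1/(1-k^{-2})$.

*One rounding.* Let $\pi$ be deterministic and $\varphi=f\circ\pi^{-1}$. Each stratum satisfies $|I|\le\min\{t,1-t\}/k$ for $t\in I$. Since $\varphi$ is nondecreasing and $\varphi(1/2)$ is a median of $f$,
$$\sum_I|I|\operatorname{osc}_I\varphi\le\frac1k\int\min\{t,1-t\}\,d\varphi(t)=\frac1k\int_0^1|\varphi-\varphi(\tfrac12)|\,dt\le\frac1k\|f-\pi f\|_{1,\pi}.$$
Here the oscillation is taken over the interior of $I$. It follows that
$$\mathbb E((Q_k\pi)f)^2\le(\pi f)^2+k^{-2}\|f-\pi f\|_{1,\pi}^2.$$
The case $\pi f=0$ is trivial, so normalize $\pi f=1$. Jensen's inequality under the law $f\,d\pi$ gives $\pi f^{r_0}\ge\exp((r_0-1)\pi(f\ln f))$. By Pinsker's inequality,
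$$\|f\|_{r_0,\pi}^2\ge1+2k^{-2}\pi(f\ln f)\ge1+k^{-2}\|f-1\|_{1,\pi}^2.$$
Hence $Q_k\pi$ has exponent $r_0$.

*Convolution.* Let $\nu,\nu'$ be independent, with means $\pi,\pi'$ and exponent $r\le2$. The function $z\mapsto\nu f(\cdot+z)$ belongs to $\mathcal M$. Conditioning on $\nu$ and then using Minkowski's integral inequality gives
$$\mathbb E((\nu*\nu')f)^2\le\mathbb E\big\|\nu f(\cdot+z)\big\|^2_{r,\pi'(dz)}\le\Big\|\big(\mathbb E(\nu f(\cdot+z))^2\big)^{1/2}\Big\|^2_{r,\pi'(dz)}\le\|f\|^2_{r,\pi*\pi'}.$$
So convolution preserves the exponent.

*Rounding a random law.* Let $\nu$ have mean $\pi$ and exponent $r$. Since $f^{r_0}\in\mathcal M$,
$$\mathbb E((Q_k\nu)f)^2\le\mathbb E(\nu f^{r_0})^{2/r_0}\le\big(\mathbb E(\nu f^{r_0})^2\big)^{1/r_0}\le\|f\|^2_{rr_0,\pi}.$$

A non-root sketch has at most $H$ layers of rounding. By induction, it has exponent $r_0^H\le1/(1-\gamma)\le2$. ∎

### 4.2 Monotone functionals

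Put $r=1/(1-u)$ and define
$$W_v(f)=\|f\|^2_{r,\mu_v}-(\mu_vf)^2\ge0.$$
For $u=1/2$, this is the variance of $f$.

**Theorem 1.** Let $h\in\mathcal M$ and $K\ge H^2$. With untruncated sketches, the estimator (3) is unbiased for $\mathbb Eh(S)$, and
$$\operatorname{Var}(\widehat{\mathbb E}h)\le\frac{3H}{K^3}\Big(\|h\|_{r,\mu}^2-(\mu h)^2\Big).$$

*Proof.* By Lemma 3, a single $k$-sketch has exponent $r$, and a $kK$-sketch has exponent $1/(1-u/K^2)$. Hölder's inequality and the weighted arithmetic–geometric mean inequality give
$$\|f\|^2_{1/(1-\theta u)}\le(1-\theta)\|f\|_1^2+\theta\|f\|_r^2,\qquad\theta\in[0,1].$$
Consequently, for a left child $a$, a right child $b$ and $f\in\mathcal M$,
$$\operatorname{Var}(\nu_af)\le K^{-1}W_a(f),\qquad\operatorname{Var}(\nu_bf)\le K^{-2}W_b(f).\tag{5}$$

*Step 1: error decomposition.* For an internal node $v$, let $D_v=((\nu_a-\mu_a)*(\nu_b-\mu_b))f_v$. Expanding the convolution gives
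$$\mu_af_a+\mu_bf_b-(\nu_a*\nu_b)f_v=\mu_vf_v-D_v.$$
Summing over the internal nodes yields $\widehat{\mathbb E}h=\mu h-\sum_vD_v$.

The variable $D_v$ is centered given all the random laws other than $\nu_a$. If $v'\ne v$ is no deeper than $v$, then $D_{v'}$ does not involve $\nu_a$. The $D_v$ are therefore centered and orthogonal.

*Step 2: the error at one node.* Condition on $f=f_v\in\mathcal M$, which is independent of $\nu_a$ and $\nu_b$. Define
$$\bar f_a(y)=\mu_bf(y+\cdot),\qquad G(y)=\|f(y+\cdot)\|_{r,\mu_b},\qquad e(y)=(\nu_b-\mu_b)f(y+\cdot).$$
Then $G\in\mathcal M$ and $G\ge\bar f_a$. By (5), $\mathbb Ee(y)^2\le K^{-2}(G(y)^2-\bar f_a(y)^2)$.

Let $\nu'$ be one of the $K$ sketches averaged in $\nu_a$. Since $D_v=(\nu_a-\mu_a)e$, we have $\mathbb ED_v^2\le K^{-1}\mathbb E(\nu'e)^2$. The inequalities of Minkowski and Cauchy–Schwarz give
$$\mathbb E[(\nu'e)^2\mid\nu']\le K^{-2}\Big(\nu'\sqrt{(G-\bar f_a)(G+\bar f_a)}\Big)^2\le K^{-2}\big((\nu'G)^2-(\nu'\bar f_a)^2\big).$$
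Lemma 3 gives $\mathbb E(\nu'G)^2\le\|G\|^2_{r,\mu_a}=\|f\|^2_{r,\mu_v}$. Jensen's inequality gives $\mathbb E(\nu'\bar f_a)^2\ge(\mu_vf)^2$. Hence
$$\mathbb E[D_v^2\mid f_v]\le K^{-3}W_v(f_v).\tag{6}$$

*Step 3: splitting the potential.* Define $\bar f_b(z)=\mu_af(\cdot+z)$. We claim that
$$W_a(\bar f_a)+W_b(\bar f_b)\le W_v(f).\tag{7}$$
The functional $\varphi\mapsto\mu_a\varphi^r-(\mu_a\varphi)^r$ is convex on nonnegative functions [10]. Indeed, its second derivative at $\varphi>0$ in a direction $\chi$ is nonnegative because
$$(\mu_a\chi)^2\le\mu_a(\varphi^{r-2}\chi^2)\,\mu_a\varphi^{2-r}\le\mu_a(\varphi^{r-2}\chi^2)\,(\mu_a\varphi)^{2-r}.$$
Apply this convexity to the mixture $\bar f_a=\int f(\cdot+z)\,d\mu_b(z)$. With $z_0=\mu_vf$, we obtain
$$(\mu_a\bar f_a^r-z_0^r)+(\mu_b\bar f_b^r-z_0^r)\le\mu_vf^r-z_0^r.$$
All three differences are nonnegative. The map $t\mapsto(z_0^r+t)^{2/r}-z_0^2$ is increasing, convex and zero at zero. It is therefore superadditive, and (7) follows.

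*Step 4: summing over the tree.* Put $t=K^{-1/2}$. By (5), still conditionally on $f$,
$$\mathbb Ef_a(y)^2\le\bar f_a(y)^2+t^2\big(G(y)^2-\bar f_a(y)^2\big)\le\big((1-t)\bar f_a(y)+tG(y)\big)^2.$$
Minkowski's inequality and convexity of the squared norm yield
$$\mathbb E\|f_a\|^2_{r,\mu_a}\le(1-t)\|\bar f_a\|^2_{r,\mu_a}+t\|f\|_{r,\mu_v}^2.$$
Also $\mathbb E(\mu_af_a)^2\ge z_0^2$. Thus $\mathbb EW_a(f_a)\le(1-t)W_a(\bar f_a)+tW_v(f)$. The same argument applies to $b$. By (7),
$$\mathbb E[W_a(f_a)+W_b(f_b)\mid f_v]\le(1+t)W_v(f_v).$$
At each depth, the expected sum of the potentials is at most $(1+1/H)^HW_{\rm root}(h)\le3W_{\rm root}(h)$. Summing (6) over the $H$ depths of internal nodes completes the proof. ∎

**Corollary 1.** Let $h:\mathbb R\to[0,1]$ be nondecreasing, let $K\ge1$ be an integer, and let $\beta\in(0,1)$. Using $K\,\mathrm{polylog}(m,\Gamma,K,1/\alpha,1/\beta)$ bits per tree edge, the root can estimate $\mathbb Eh(S)$ with error at most
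$$K^{-3/2}\max\{\mathbb Eh(S),\alpha\}$$
with probability at least $1-\beta$.

*Proof.* Run (3) with $16H^2K$ in place of $K$ and with $u=1/(2+\ln(1/\alpha))$. Then
$$\|h\|_{r,\mu}\le(\mu h)^{1-u}\le3\max\{\mu h,\alpha\}.$$
By Theorem 1, the standard deviation is at most one tenth of the allowed error.

To account for truncation, couple the truncated and untruncated protocols through the same variables $U_I$. Let $d_W$ be the Wasserstein distance, which equals the $L^1$ distance between quantile functions. Under this coupling, $\mathbb E\,d_W(Q_k\nu,Q_k\nu')\le d_W(\nu,\nu')$. Distances add at most under convolution, and each truncation adds at most $2^{1-n}m$.

A sketch uses fewer than $2m$ roundings, so its expected displacement is at most $4m^22^{-n}$. Formula (3) has fewer than $2m$ terms, each involving at most $m$ random laws. The function $h$ is $\Gamma$-Lipschitz on the lattice. After also rounding each term to a multiple of $2^{-n}$, the expected absolute change in (3) is at most $9m^4\Gamma2^{-n}$. A logarithmic $n$ makes this at most $\alpha K^{-3/2}/10$.

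By Markov's inequality, one run succeeds with probability at least $4/5$. Take the median of $\mathcal O(\log(2/\beta))$ runs.

Each $\nu_v$ is described by $\mathcal O(H^2Kkn)$ lattice points, because the weights of the strata are public. A tree edge takes part in at most $H$ upward passes of this size and carries at most $H$ such laws downward. This gives the stated cost. ∎

**Remark 1.** For $u=1/2$, Theorem 1 gives the variance of $K^3/(3H)$ independent joint samples. For $h=\mathbf 1\{\cdot>\tau\}$, Corollary 1 estimates a tail probability of size at least $\alpha$ to relative error $\delta$ with about $\delta^{-2/3}$ bits per link. It therefore also applies to checking chance constraints on the total loss.

### 4.3 CVaR evaluation

**Lemma 4.** Let $K\ge1$ and $\zeta\in(0,1)$. A deterministic protocol using $K\,\mathrm{polylog}(m,K,1/\zeta)$ bits per tree edge gives the root a function $\hat q$ such that
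$$\int(1+|y|)\,|\hat q(y)-q(y)|\,dy\le\zeta.$$

*Proof.* Let $X_i\sim\mu_i$ be independent, with characteristic functions $\phi_i$. Put $\phi=\prod_i\phi_i$, $V=\operatorname{Var}S$, $L=C\ln(2mK/\zeta)$ and $\Omega=2K\sqrt L$.

*The window.* By summing rounded local moments, the agents obtain $\bar c$ and $\bar V$ with $|\bar c-\mathbb ES|\le1$ and $V\le\bar V\le V+1$. Set $A=3(\sqrt{\bar VL}+L)$ and $\mathcal A=[\bar c-A,\bar c+A]$. Bernstein's inequality gives $\mathbb P(S+Z/K\notin\mathcal A)\le4e^{-L}$. The $2A$-periodization of $q$ is
$$\frac1{2A}\sum_{t\in(\pi/A)\mathbb Z}\phi(t)\,e^{-t^2/(2K^2)}e^{-\mathrm ity}.\tag{8}$$
It differs from $q$ by at most $4e^{-L}$ in $L^1(\mathcal A)$.

*Finding the relevant frequencies.* Let $X_i'$ be an independent copy of $X_i$, and put
$$\psi(t)=\sum_i(1-|\phi_i(t)|^2)=\sum_i\mathbb E\big[1-\cos t(X_i-X_i')\big].$$
Then $|\phi|\le e^{-\psi/2}$, and every derivative of $\psi$ is bounded by $m$. Its Taylor polynomials of degree $H+1$ at the nearest integers therefore approximate it within $1/4$.

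The Taylor coefficients are sums of local terms. By summing and broadcasting $\mathcal O(\Omega H)$ numbers of $\mathcal O(H)$ bits, all agents obtain $\tilde\psi$ with $|\tilde\psi-\psi|\le1$ on $[-\Omega,\Omega]$. Define
$$\Lambda=\{t\in(\pi/A)\mathbb Z:\ |t|\le\Omega,\ \tilde\psi(t)\le2L+1\}.$$

*Counting them.* The quantity $\sqrt{2\psi(t)}$ is an $L^2$ norm of the function $y\mapsto1-e^{\mathrm ity}$. Hence $\sqrt\psi$ is even and subadditive, and $\psi(t-t')\le16L$ for $t,t'\in\Lambda$. On the other hand, $\psi(z)\ge4Vz^2/\pi^2$ for $|z|\le\pi$.

Two points of $\Lambda$ within distance $\pi$ are thus within distance $2\pi\sqrt{L/V}$. An interval of length $\pi$ contains at most
$$1+A\min\{1,2\sqrt{L/V}\}=\mathcal O(L)$$
points of $\Lambda$. Therefore $|\Lambda|=\mathcal O(\Omega L)$.

*Reconstruction.* For $t\in\Lambda$, multiply the numbers $\phi_i(t)$ along the tree. Their moduli are at most one, so the errors from rounding toward zero at most add up. Thus $\mathcal O(L)$ bits per number give accuracy $e^{-L}$. On $\mathcal A$, let $\hat q$ be the real part of the resulting sum (8) over $\Lambda$. Set $\hat q=0$ elsewhere.

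Each of the at most $1+\Omega A$ frequencies with $|t|\le\Omega$ contributes at most $e^{-L}$ to the $L^1(\mathcal A)$ error, whether it is kept or dropped. The remaining frequencies contribute at most
$$e^{-L}\sum_te^{-t^2/(4K^2)}\le e^{-L}(1+2AK).$$
On $\mathcal A$, the weight $1+|y|$ is at most $m+A+2$. Outside $\mathcal A$, Cauchy–Schwarz bounds the weighted error by $2(m+2)e^{-L/2}$. For large enough $C$, the total is at most $\zeta$. ∎

**Proposition 1.** Let $0<\eta\le m$. Steps 2–4 of Algorithm 1 compute $\mathrm{CVaR}_\alpha[S]$ within $\eta$ with probability at least $7/8$. They use $(1+\eta^{-2/5})\,\mathrm{polylog}(m,\Gamma,1/\alpha,1/\eta)$ bits per tree edge.

*Proof.* There are polylogarithmically many calls to Corollary 1. Choose $\beta$ so that they all succeed with probability at least $7/8$.

In Step 2, use $K=3$ and compare the estimate of $p(\tau)$ with $2\alpha$. An estimate at most $2\alpha$ implies $p(\tau)\le3\alpha$. A larger estimate implies $p(\tau)>\alpha$. Bisection between $-1/\Gamma$ and $m$ therefore finds $\tau_0$. The right derivative of $F$ is $1-p(\tau)/\alpha$, which is negative for $\tau<\tau_0$ and positive for $\tau\ge m$. So $F$ attains its minimum on $[\tau_0,m+1]$.

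On this interval, $\mathbb Eh_j(S-\tau)\le p(\tau)\le3\alpha$. Apply (4), Corollary 1, and Lemma 4 with $\zeta=\alpha K^{-3}$. They give
$$|\widehat F(\tau)-F(\tau)|\le12wK^{-3/2}+2K^{-3}\le CK^{-5/2}\sqrt{\ln(K/\alpha)}.$$
Taking $K$ equal to $1+\eta^{-2/5}$ times a logarithmic factor makes this error a sufficiently small multiple of $\eta$. Lemma 2 with $d=1$ and $D=3m/\alpha$ finishes the proof. ∎

We now account for the randomness of the empirical laws.

**Lemma 5.** Let $X_1,\dots,X_m\in[0,1]$ be independent. Let $S$ have the convolution of their empirical laws, each based on $s$ samples. Then
$$\frac1m\,\mathbb E\Big|\mathrm{CVaR}_\alpha[S]-\mathrm{CVaR}_\alpha\Big[\sum_iX_i\Big]\Big|\le C\sqrt{\frac{\ln(2/\alpha)}{\alpha ms}}.$$
Without independence, the bound $1/\sqrt{\alpha s}$ holds when $S$ has the empirical law of $s$ joint samples of the sum.

*Proof.* See Appendix. ∎

### 4.4 Optimal link load

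In the Gap-Hamming problem, Alice and Bob hold $a,b\in\{0,1\}^n$. Their Hamming distance $\Delta$ is promised to satisfy $|\Delta-n/2|\ge\sqrt n$, and they must find the sign of $\Delta-n/2$. We use two published results.

**Lemma 6.** (i) [14] Every public-coin protocol for this problem with error at most $1/3$ uses $\Omega(n)$ bits.

(ii) [15] There is an absolute constant $\beta_0>0$ such that every protocol with error at most $\beta_0$ satisfies $I(\Pi;a,b)=\Omega(n)$ for uniform independent $a,b$. Here $\Pi$ consists of the messages and the public coins.

**Theorem 2.** For every connected graph on $m\ge2$ agents, every $\alpha\in(0,1/2]$ and every $\varepsilon\in(0,1/4)$,
$$c\Big(1+\frac{(m\varepsilon)^{-2/5}}{\lambda}\Big)\le B_{\rm ind}(\varepsilon)\le\widetilde{\mathcal O}\Big(1+\frac{(m\varepsilon)^{-2/5}}{\lambda}\Big).$$
Algorithm 1 attains the upper bound with $\widetilde{\mathcal O}(1+1/(\alpha m\varepsilon^2))$ queries per agent, and all agents output the same point. The lower bound holds for affine losses, even if every agent knows its own loss function and distribution.

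*Proof. Upper bound.* Let $\varepsilon'=c\varepsilon d^{-9/2}$ be the accuracy required by Lemma 2. Choose
$$\Gamma=\lceil4/\varepsilon'\rceil,\qquad s=\Big\lceil\frac{C\ln(2/\alpha)}{\alpha m\varepsilon'^2}\Big\rceil,\qquad\eta=\frac{m\varepsilon'}4.$$
Rounding the losses changes $\mathcal R(x)$ by at most $\varepsilon'/4$. By Lemma 5 and Markov's inequality, the sampling error is at most $\varepsilon'/4$ with probability at least $7/8$. Proposition 1 and the rounding of the broadcast value each add at most $\varepsilon'/4$.

One evaluation therefore succeeds with probability at least $3/4$. Taking medians and a union bound makes all evaluations accurate with probability at least $2/3$. Each tree edge carries $\widetilde{\mathcal O}(1+(m\varepsilon)^{-2/5})$ bits in total, and Lemma 1 gives the link load.

*Lower bound.* Let $\ell$ be an affine map from $\mathcal X$ onto $[0,1]$. For random variables $Y_i$ and constants $c_i$ with $|Y_i-c_i|\le4$, take $J^i=\frac12+\ell(x)(Y_i-c_i)/8$. Then
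$$\mathcal R(x)=\frac12+\kappa\,\ell(x),\qquad\kappa=\frac1{8m}\Big(\mathrm{CVaR}_\alpha\Big[\sum_iY_i\Big]-\sum_ic_i\Big).\tag{9}$$
If $|\kappa|>2\varepsilon$, then comparing $\ell(x)$ with $1/2$ at any $\varepsilon$-minimizer reveals the sign of $\kappa$.

Take a cut with $\lambda$ links. Alice and Bob simulate its two sides, which contain agents 1 and 2, respectively. For all other agents, set $Y_i=c_i=0$. Let $j,j'$ be uniform on $\{1,\dots,n\}$ and let $\sigma,\sigma'$ be uniform signs, all independent. Set
$$Y_1=\begin{cases}(j+a_j\sigma/4)/n&\text{with probability }2\alpha,\\-1&\text{otherwise,}\end{cases}\qquad Y_2=\frac{-j'+b_{j'}\sigma'/4}{n}.$$

Let $Y$ be the sum conditioned on the first case. The second case gives strictly smaller sums, so $\mathrm{CVaR}_\alpha[Y_1+Y_2]=\mathrm{CVaR}_{1/2}[Y]$. Since $Y$ has mean and median zero, this equals $\mathbb E|Y|$. The perturbations cannot change the sign of $j-j'\ne0$. Therefore
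$$\mathbb E|Y|=\frac{\mathbb E|j-j'|}n+\frac1{4n^3}\sum_l\max\{a_l,b_l\}=\frac{\mathbb E|j-j'|}n+\frac{|a|+|b|+\Delta}{8n^3},$$
where $|a|$ is the number of ones in $a$.

Choose the locally known constants
$$c_1=\frac{\mathbb E|j-j'|}{n}+\frac{|a|+n/2}{8n^3},\qquad c_2=\frac{|b|}{8n^3}.$$
Then $\kappa=(\Delta-n/2)/(64mn^3)$. For $n=\lfloor(130m\varepsilon)^{-2/5}\rfloor$, an $\varepsilon$-accurate protocol solves Gap-Hamming. Lemma 6(i) gives $\lambda B_{\rm ind}\ge cn$ whenever $n$ exceeds an absolute constant.

Finally, $B_{\rm ind}\ge1$. Without communication, an agent with constant loss cannot tell whether all the others have loss $\ell(x)$ or $1-\ell(x)$. The two bounds together prove the claim. ∎

**Remark 2.** Accuracy $\eta$ for the CVaR of the *total* loss corresponds to $\varepsilon=\eta/m$. It costs $\widetilde{\mathcal O}(1+\eta^{-2/5})$ bits per link, however large the network is and however rare the tail event is. In particular, for $\varepsilon\ge1/m$ the link load is $\widetilde{\mathcal O}(1)$. This is also the load that Lemma 2 gives for the separable objective $\mathcal C$.

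## 5. Centralized benchmark

### 5.1 Centralized algorithm

Without Assumption 2, the local laws no longer determine $\mathcal R$. The benchmark evaluates $\mathcal R(x)$ by letting all agents query $x$ on the same $s$ scenarios. For each scenario, the rounded losses are summed along the tree. The root then computes the empirical CVaR.

By Lemma 5, $s=\lceil C/(\alpha\varepsilon'^2)\rceil$ suffices. Lemmas 1 and 2 and the median argument above give
$$B_{\rm dep}(\varepsilon)\le\widetilde{\mathcal O}\Big(1+\frac1{\lambda\alpha\varepsilon^2}\Big).\tag{10}$$

### 5.2 Optimality under dependence

The lower bound hides a Gap-Hamming instance among coordinates that only one side uses. Related compositions with set disjointness appear in [17, 18]. The information argument follows the method of [16].

**Theorem 3.** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\alpha\in(0,1/2]$ and $\varepsilon\le\varepsilon_0$. Every protocol that is $\varepsilon$-accurate under Assumption 1 sends at least $c/(\alpha\varepsilon^2)$ bits across each cut with at least $m/3$ agents on both sides.

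*Proof.* Put $n=\lfloor1/(\alpha(800\varepsilon)^2)\rfloor$ and $k=\alpha n$. A small $\varepsilon_0$ makes $k$ as large as needed.

*The instances.* Alice and Bob hold $a,b\in\{\bot,0,1\}^n$. All agents share one scenario, which the players draw from public coins. With probability $1/2$, it gives $(Y_A,Y_B)=(1,0)$. Otherwise, it is a uniform pair $(l,z)\in\{1,\dots,n\}\times\{0,1\}$, and
$$Y_A=\mathbf 1\{a_l=z\},\qquad Y_B=\mathbf 1\{b_l=z\}.$$
Let $M=\#\{l:a_l=b_l\ne\bot\}$. If $M\le4k$, then (2) gives $\mathrm{CVaR}_\alpha[Y_A+Y_B]=1+M/(4k)$.

In (9), give $(Y_i,c_i)=(Y_A,9/8)$ to $\lceil m/3\rceil$ agents on Alice's side. Give $(Y_B,0)$ to as many agents on Bob's side, and $(0,0)$ to the rest. Then $\kappa$ has the sign of $M-k/2$, and $|\kappa|\ge|M-k/2|/(96k)$.

Suppose that $B$ bits cross the cut. A constant number of repetitions gives a protocol $\Pi$ with at most $CB$ bits. It finds the sign of $M-k/2$ with error at most $\beta_0$ whenever $M\le4k$ and $|M-k/2|\ge\sqrt k/4$.

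*The input distribution.* Give the coordinates independent types $T_l$. The type is $*$ with probability $\alpha$, and $\mathsf A$ or $\mathsf B$ with probability $(1-\alpha)/2\ge1/4$ each.

- For type $\mathsf A$, $a_l$ is uniform on $\{\bot,0,1\}$ and $b_l=\bot$.
- For type $\mathsf B$, the roles are exchanged.
- For type $*$, $a_l$ and $b_l$ are independent uniform bits.

Define
$$I_l(t)=I\big(\Pi;a_l,b_l\mid a_{<l},b_{<l},T_{-l},T_l=t\big).$$
The chain rule gives $\sum_l(I_l(\mathsf A)+I_l(\mathsf B))\le4I(\Pi;a,b\mid T)\le CB$.

*Comparing the types.* Fix $a_{<l},b_{<l},T_{-l}$, whose joint law does not depend on $T_l$. The players can sample the later coordinates privately. Let $P_{yz}$ be the law of $\Pi$ when $(a_l,b_l)=(y,z)$. The cut-and-paste lemma [16] states that, for any two-party protocol, the Hellinger distance satisfies $d_H(P_{yz},P_{y'z'})=d_H(P_{yz'},P_{y'z})$. Hence
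$$d_H(P_{yz},P_{\bot\bot})=d_H(P_{y\bot},P_{\bot z})\le d_H(P_{y\bot},P_{\bot\bot})+d_H(P_{\bot z},P_{\bot\bot}).$$

For a uniform input on at most four values, the mutual information is comparable to the largest squared Hellinger distance between the conditional laws. Indeed, each conditional law is at most four times the mixture, so its divergence from the mixture is comparable to its squared Hellinger distance from it. Averaging over the fixed variables gives
$$I_l(*)\le C\big(I_l(\mathsf A)+I_l(\mathsf B)\big).$$

Let $a_*,b_*$ be the coordinates of type $*$. Coordinates are independent given $T$, so conditioning on additional earlier coordinates can only increase the information about the current one. Therefore
$$I(\Pi;a_*,b_*\mid T)\le\alpha\sum_lI_l(*)\le C\alpha B.$$

*The reduction.* By Chebyshev's inequality, the number $N$ of coordinates of type $*$ satisfies $|N-k|\le\sqrt{2k}$ with probability at least $1/2$. Fix such a value of $T$ for which the conditional information is at most $2C\alpha B$.

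Given a Gap-Hamming instance of length $N$, the players place it in these coordinates and fill the others privately. Then $M=N-\Delta\le4k$. Under the promise, $M-k/2$ has the sign of $N/2-\Delta$, and
$$|M-k/2|\ge\sqrt N-\sqrt{k/2}\ge\sqrt k/4.$$
So $\Pi$ solves Gap-Hamming with error at most $\beta_0$. Lemma 6(ii) gives $\alpha B\ge ck$, which proves the theorem. ∎

**Remark 3.** Suppose that the graph has a balanced cut with $\mathcal O(\lambda)$ links, as paths, rings and bounded-degree trees do. Then (10) and Theorem 3 give $B_{\rm dep}=\widetilde\Theta(1+1/(\lambda\alpha\varepsilon^2))$. Independence lowers the accuracy exponent from $2$ to $2/5$ and replaces the factor $1/\alpha$ by logarithms.

## 6. Conclusion

A network need not give up diversification in order to optimize in a distributed way. With independent losses, system-level CVaR can be minimized with link load $\widetilde\Theta(1+\lambda^{-1}(m\varepsilon)^{-2/5})$, and this is optimal on every graph. With dependent losses, every balanced cut must carry $\Omega(1/(\alpha\varepsilon^2))$ bits.

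The logarithmic and dimension factors have not been optimized. Since only bits are counted, the results also hold when the links of a known graph are available intermittently, provided that each keeps reappearing. Graph sequences that are not known in advance are not covered.

## 7. Appendix

*Proof of Lemma 1.* Räcke's theorem [13] provides a laminar family of vertex sets with the following property. Any set of pairwise demands can be routed fractionally with congestion at most
$$\mathcal O(\log^3m)\max_U\frac{\operatorname{dem}(U)}{|\partial U|}.$$
Here $U$ ranges over the proper subsets in the family, $\operatorname{dem}(U)$ is the demand separated by $U$, and $\partial U$ is its set of boundary links.

Order the agents so that every such $U$ is an interval. At each depth of the logical tree, at most two nodes contain agents both inside and outside $U$. Hence $\operatorname{dem}(U)\le4HB$, while $|\partial U|\ge\lambda$.

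Now choose a path for each scheduled bit independently from the fractional routing, as in [21]. By Chernoff's bound and a union bound over the links, some choice has load at most a constant times the fractional congestion, plus $\mathcal O(\log m)$. ∎

*Proof of Lemma 2.* Scale $f$ so that $D=1$. Put
$$\delta=\frac1{10\sqrt d\,(d+1)},\qquad\gamma=\frac{\varepsilon\delta}8,\qquad\zeta=\frac{\gamma\delta^2}{100},$$
and suppose that the observed values $\tilde f$ have errors at most $\zeta$.

Maintain a convex body $P$, initially $\mathcal X$. In each stage, use affine coordinates in which the uniform law on $P$ has mean zero and identity covariance. Then $P$ contains the unit ball and lies in the ball of radius $d+1$ [19]. For every unit vector $e$, the halfspace $\{\langle e,z\rangle\ge1/5\}$ contains at least a fraction $\exp(-1)-1/5$ of its volume [20]. A stage removes either all of $P$ or such a halfspace, and every removed point satisfies $f(z)\ge f(0)-\varepsilon/4$.

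First query $0$ and the points $\pm e_j/10$. If no observed value exceeds $\tilde f(0)+\gamma$, then every subgradient at $0$ has coordinates of size at most $20\gamma$. Thus $f\ge f(0)-\varepsilon/4$ on $P$, and we remove $P$.

Otherwise, we have a point $y$ with $\|y\|=1/10$ and $f(y)-f(0)\ge\gamma/2$. Put $e=y/\|y\|$ and take an orthonormal basis $(e'_j)$ of $e^\perp$. Query $y$ and the points
$$(1-\delta^2)y\pm\delta\|y\|e'_j.$$
For $d=1$, use the single point $(1-\delta^2)y$. There are two cases.

- All the new values are at most $\tilde f(y)-2\zeta$. Then any subgradient $v$ at $y$ satisfies $\langle v,e\rangle\ge0$ and $|\langle v,e'_j\rangle|\le\delta\langle v,e\rangle$. For $z\in P$ with $\langle e,z\rangle\ge1/5$,
$$f(z)-f(y)\ge\langle v,e\rangle\big(\tfrac15-\tfrac1{10}-\delta\sqrt d(d+1)\big)=0.$$
Remove this halfspace and end the stage.
- Some new value exceeds $\tilde f(y)-2\zeta$. Move $y$ to that point. This lowers $f(y)$ by at most $4\zeta$ and multiplies $\|y\|^2$ by at most $1-\delta^2/2$. If now $\|y\|\le1/20$, replace $y$ by $2y$. Then repeat the test.

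At most $3/\delta^2$ moves occur between doublings, and together they lose at most $\gamma/8$. By convexity, a doubling at least doubles $f(y)-f(0)$. This gap therefore stays positive and grows by a factor of at least $3/2$ per cycle. It cannot exceed one, so the stage ends after $\mathcal O(d\delta^{-2}\log(1/\gamma))$ queries.

Let $x^*$ be a minimizer. On $x^*+(\varepsilon/4)(\mathcal X-x^*)$, we have $f\le f(x^*)+\varepsilon/4$. This set has relative volume $(\varepsilon/4)^d$, so one of its points is removed within $\mathcal O(d\log(4/\varepsilon))$ stages. The centroid of that stage is $\varepsilon/2$-optimal. Output the centroid with the least observed value. ∎

*Proof of Lemma 5.* Let $p(t)$ and $\hat p(t)$ be the true and empirical survival functions of the sum. In the independent case, $\hat p(t)$ is an average over all ways of matching the agents' samples into $s$ joint samples. Each matching gives a binomial proportion. In both cases, therefore, $\mathbb E(\hat p-p)^2\le p(1-p)/s$.

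Moreover,
$$\big|\min\{\hat p/\alpha,1\}-\min\{p/\alpha,1\}\big|\le\frac{|\hat p-p|}{\max\{p,\alpha\}}.$$
By (2), the expected CVaR error is at most
$$\frac1{\sqrt{\alpha s}}\int_0^m\min\Big\{\sqrt{p(t)/\alpha},\sqrt{1-p(t)}\Big\}\,dt.$$
The integral is always at most $m$. Under independence, Hoeffding's inequality bounds both tails at distance $z$ from the mean by $e^{-2z^2/m}$. The integral is then at most
$$\int_0^\infty\Big(e^{-z^2/m}+\min\{1,\alpha^{-1/2}e^{-z^2/m}\}\Big)dz\le C\sqrt{m\ln(2/\alpha)}.$$
Dividing by $m$ proves both claims. ∎
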